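# Sparse Transit Certificates for All-Pairs Maximum Flows in Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** In [H. Nagamochi, T. Ishii and T. Ibaraki, A simple and constructive proof of a minimum cut algorithm, 1996], a maximum flow is constructed for one pair of vertices, chosen by the algorithm. This paper treats all pairs at once. We prove that, for every $k$, a simple undirected graph on $n$ vertices has a set of $O(n\sqrt{k})$ edges with the following property. Any two vertices joined by $k'\le k$ edge-disjoint paths are joined by $k'$ such paths that lie in this set, apart from their first and last edges. This is optimal up to a constant factor for $k\le n/16$, even for a single pair. In a regular simple graph, $O(n)$ edges carry a maximum flow for every pair in the same sense. As a consequence, a simple graph can be preprocessed into linear space by a near-linear time Monte Carlo algorithm, after which a maximum flow between any prescribed pair, of value $\lambda\ge1$, is found in $(n\sqrt{\lambda})^{1+o(1)}$ time.

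**Key words:** maximum flow, edge-disjoint paths, edge-connectivity, sparse certificate, effective resistance.

# 1 Introduction

Throughout, $G=(V,E)$ is a loopless undirected graph with $n$ vertices and $m$ edges, each of capacity one. Its *multiplicity* is the largest number of parallel edges between two vertices, and $G$ is *simple* if it has no parallel edges. For $X\subseteq V$, let $E_G(X)$ be the set of edges with exactly one end in $X$, and let $I(X)$ be the set of edges with at least one end in $X$. We put $c_G(X)=|E_G(X)|$, and $c_F(X)=|F\cap E_G(X)|$ for $F\subseteq E$. For edge weights $x$ we put $x(F)=\sum_{e\in F}x(e)$ and $c_x(X)=x(E_G(X))$.

For disjoint nonempty sets $S,T\subseteq V$, an *$(S,T)$-cut* is a set $X$ with $S\subseteq X\subseteq V-T$. The least size $c_G(X)$ of such a cut is denoted by $\lambda_G(S,T)$. It equals the value of a maximum $(S,T)$-flow, that is, the largest number of edge-disjoint paths from $S$ to $T$. We write $\lambda_F$ for the same quantity in $(V,F)$. The notation $\tilde O$ hides powers of $\log(n+m)$, and *with high probability* means with probability $1-n^{-c}$ for any fixed $c$.

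A maximum adjacency ordering gives the following subgraph, called the $k$-skeleton in [13].

**Lemma 1** [12] *For every integer $k\ge1$ there is a set $F\subseteq E$ of at most $k(n-1)$ edges such that $\lambda_F(s,t)\ge\min\{k,\lambda_G(s,t)\}$ for all distinct $s,t\in V$.* □

Nagamochi, Ishii and Ibaraki [13] used skeletons to construct a maximum flow between the last two vertices of the ordering. We ask how much of the graph is needed to construct a maximum flow between every pair.

Lemma 1 seems to settle this question, since a $k$-edge-connected graph has at least $kn/2$ edges. However, this lower bound comes entirely from the edges by which a flow leaves its source and enters its sink. Those edges can be read from two adjacency lists once the pair is known. We therefore call $H\subseteq E$ a *$k$-transit certificate* if

$$\lambda_{H\cup I(S\cup T)}(S,T)\ \ge\ \min\{k,\lambda_G(S,T)\}\qquad\text{for all disjoint nonempty } S,T\subseteq V. \tag{1}$$

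Equivalently, there are always $\min\{k,\lambda_G(S,T)\}$ edge-disjoint paths from $S$ to $T$ whose edges, other than the first and the last, all belong to $H$. Our main result determines the size of such certificates.

**Theorem 1** *Let $k,\mu\ge1$ and $\delta\ge0$ be integers, and put $q=\max\{\delta,\sqrt{\mu k}\}$.*

*(i) Every graph with multiplicity at most $\mu$ and minimum degree at least $\delta$ has a $k$-transit certificate with $O(n+n\mu k/q)$ edges.*

*(ii) If $\max\{\mu,\delta\}\le k\le\mu n/16$, then there is such a graph on $n$ vertices in which every $k$-transit certificate has at least $n\mu k/(4q)\ge n/4$ edges.*

For simple graphs, the bound $kn$ of Lemma 1 thus drops to $O(n\sqrt k)$. This was known to be the number of edges needed by a single flow of value $k$ [5]. In the worst case, therefore, all pairs together need only a constant factor more transit edges than one pair. Taking $k=n$, we see that $O(n^{3/2})$ edges serve a maximum flow between every two vertices of a simple graph. In a $d$-regular simple graph we may take $k=\delta=d$, and $O(n)$ edges suffice however large $d$ is.

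The closest earlier results concern cuts. Kawarabayashi and Thorup [9] showed that a simple graph can be contracted to $\tilde O(n)$ edges without losing a nontrivial global minimum cut; see [6] for the bound $O(n)$. Abboud, Krauthgamer and Trabelsi [1] contract a simple graph to $\tilde O(n\sqrt k)$ edges while keeping its *friendly* cuts of size at most $k$, those in which every vertex has a fixed share of its edges on its own side. They also give a version for a prescribed terminal set. Kenneth-Mordoch and Krauthgamer [10] build on such sparsifiers to compute all minimum cut values. These sparsifiers are not subgraphs, and a flow in them is not a flow in $G$. We take from this work the observation that a minimum cut cannot separate a nonterminal vertex from most of its neighbors. The convention of supplying the edges at an endpoint appears in the remote-spanners of Jacquet and Viennot [8].

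Theorem 1 bears on the problem of storing all maximum flows. A Gomory–Hu tree [7] stores their values but not their paths. Conforti, Hassin and Ravi [4] reconstruct the paths by composing stored flows. For simple graphs, Xu [17] reports $k$ paths in the optimal $O(n\sqrt k)$ time, using $O(n^{3/2}\sqrt m\log n)$ space. In linear space, Lemma 1 leaves a flow problem with up to $kn$ edges, a bottleneck that almost-linear and near-linear flow algorithms [3, 18] do not remove. In Section 3 we obtain, for simple graphs, linear space and near-linear Monte Carlo preprocessing. The query time is Xu's up to the overhead of the flow algorithm, and it is smaller when the minimum degree is large. We also allow edge insertions and deletions.

# 2 A Proof of Theorem 1

We first assign a weight $x(e)\in[0,1]$ to every edge and then round these weights. The weights come from a variant of the effective resistances used for sparsification by Spielman and Srivastava [15]. Instead of the resistance between the ends of an edge, we measure the resistance between their neighborhoods. Ordinary resistances add up to $n-1$ in a connected graph, whereas ours add up to at most $n/\delta$ in a simple graph of minimum degree $\delta\ge1$.

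Put

$$D=\max\{\delta,\sqrt{1000\mu k}\},\qquad \rho=\mu k/D.$$

Then $\rho\le\mu k/q$ and $D\ge1000\rho$. Delete vertices of current degree less than $D$, one at a time, as long as possible. Let $G'=(V',E')$ be the remaining graph, which may be empty. If $D=\delta$, nothing is deleted. Otherwise $D=1000\rho$. In either case $|E-E'|\le1000n\rho$.

For $v\in V'$, let $d(v)\ge D$ be its degree in $G'$. For a function $p:V'\to R$, define

$$(Pp)(v)=\frac1{d(v)}\sum_{\{v,u\}\in E'}p(u),\qquad \mathcal E(p)=\sum_{\{u,v\}\in E'}(p(u)-p(v))^2,$$

where parallel edges are counted separately.

**Claim 1** *There are numbers $\tau(e)\ge0$, $e\in E'$, with $\tau(E')\le n\mu/D$, such that*

$$\big((Pp)(u)-(Pp)(v)\big)^2\le\tau(e)\,\mathcal E(p)\qquad\text{for all } e=\{u,v\}\in E' \text{ and all } p. \tag{2}$$

**Proof:** The operator $P$ is self-adjoint for the inner product $\langle p,p'\rangle=\sum_v d(v)p(v)p'(v)$, and $\mathcal E(p)=\langle p,p-Pp\rangle$. Take an orthonormal basis of eigenfunctions $f_i$ with eigenvalues $\theta_i$. Then $\mathcal E(f_i)=1-\theta_i$. Hence $\theta_i\le1$, and if $\theta_i=1$ then $f_i$ agrees at the two ends of every edge. For $e=\{u,v\}$, let

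$$\tau(e)=\sum_{\theta_i<1}\frac{\theta_i^2\,(f_i(u)-f_i(v))^2}{1-\theta_i}.$$

If $p=\sum_i a_if_i$, then $\mathcal E(p)=\sum_i a_i^2(1-\theta_i)$ and

$$(Pp)(u)-(Pp)(v)=\sum_{\theta_i<1}a_i\theta_i(f_i(u)-f_i(v)).$$

So (2) is the Cauchy–Schwarz inequality. The entries of $P$ are at most $\mu/D$, and each row sums to one. Therefore

$$\tau(E')=\sum_{\theta_i<1}\theta_i^2\le\operatorname{tr}P^2=\sum_{u,v}P_{uv}P_{vu}\le n\mu/D. \qquad\square$$

Below we use only (2) and the bound $\tau(E')=O(n\mu/D)$. For $e\in E-E'$, put $w(e)=x(e)=1$. For $e=\{u,v\}\in E'$ and $v\in V'$, put

$$\begin{aligned}
w(e)&=\min\{1,\,160k\,\tau(e)\}, &\qquad \ell(v)&=\rho+w(I(v)),\\
\beta(v)&=\min\{1,\,1000\,\ell(v)/d(v)\}, & x(e)&=\max\{w(e),\beta(u),\beta(v)\}.
\end{aligned}\tag{3}$$

We have $w(E)\le1000n\rho+160k\,\tau(E')=O(n\rho)$, and hence

$$x(E)\le w(E)+\sum_{v\in V'}d(v)\beta(v)\le w(E)+1000\,(n\rho+2w(E))=O(n\rho). \tag{4}$$

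Since $d(v)\beta(v)=\min\{d(v),1000\ell(v)\}$, every $v\in V'$ also satisfies

$$d(v)\beta(v)\ge1000\rho\qquad\text{and}\qquad d(v)\beta(v)\ge w(I(v)\cap E'). \tag{5}$$

We say that $H\subseteq E$ *covers* $x$ if $H$ contains every edge with $x(e)=1$, and $c_H(X)\ge c_x(X)$ for all $X\subseteq V$. To find such a set we use the zero-one spectral rounding theorem of Lau and Zhou, applied with unit costs to the incidence vectors of the edges.

**Lemma 2** [11] *For any $x:E\to[0,1]$ there is a set $H\subseteq E$ with $|H|=O(n+x(E))$ such that, for all $p:V\to R$,*

$$\sum_{\{u,v\}\in H}(p(u)-p(v))^2\ \ge\sum_{e=\{u,v\}\in E}x(e)\,(p(u)-p(v))^2. \qquad\square$$

Taking for $p$ the indicator function of $X$ gives $c_H(X)\ge c_x(X)$. After adding the at most $x(E)$ edges with $x(e)=1$, we obtain by (4) a set of $O(n+n\mu k/q)$ edges that covers $x$.

The main step shows that a small cut which crosses an omitted edge can be improved without moving any terminal. We write $X\triangle M$ for the symmetric difference.

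**Lemma 3** *Let $H$ cover $x$, let $Z\subseteq V$, and put $K=H\cup I(Z)$. If $c_K(X)<k$, then either $E_G(X)\subseteq K$, or there is a nonempty set $M\subseteq V-Z$ such that*

$$c_K(X\triangle M)<c_K(X)-\rho|M|. \tag{6}$$

To prove Lemma 3, fix such a set $X$, and call the edges of $E_G(X)$ *cut edges*. Note that $c_x(X)\le c_H(X)<k$.

For any $A\subseteq V$, let $1_A$ be its indicator function on $V'$, and put

$$\varphi_A=P1_A,\qquad g_A(v)=|\varphi_A(v)-1_A(v)|.$$

Thus $g_A(v)$ is the fraction of the edges of $G'$ at $v$ that belong to $E_G(A)$. Let

$$U=\{v\in V'\mid g_X(v)\ge0.1\}.$$

**Claim 2** *Every vertex has at most $D/50$ edges to $U$.*

**Proof:** By (5), the cut edges at a vertex $v\in U$ have $x$-weight at least $d(v)\beta(v)/10\ge100\rho$. Hence $100\rho|U|\le2c_x(X)<2k$. It follows that $\mu|U|<\mu k/(50\rho)=D/50$. □

The number of cut edges in $G'$ may be far larger than $k$, so (2) is too weak when applied to $1_X$. We apply it to a corrected set. Let

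$$W=\{v\in V'\mid g_X(v)>1/2\}\subseteq U,\qquad A=X\triangle W.$$

By Claim 2, $|\varphi_A(v)-\varphi_X(v)|\le0.02$ for every $v\in V'$. By the choice of $W$, $|\varphi_X(v)-1_A(v)|\le1/2$. Hence

$$\begin{aligned}
&g_A(v)\le0.52 &&\text{for all } v\in V',\\
&g_A(v)\le0.12\ \text{ and }\ 1_A(v)=1_X(v) &&\text{for all } v\in V'-U.
\end{aligned}\tag{7}$$

Call an edge $\{u,v\}\in E'$ *steep* if $|\varphi_A(u)-\varphi_A(v)|\ge1/4$.

**Claim 3** *Every steep edge $e$ has $w(e)=1$.*

**Proof:** Let $C=E'\cap E_G(A)$, so that $\mathcal E(1_A)=|C|$. By (2), every steep edge satisfies

$$\tau(e)\,|C|\ge1/16. \tag{8}$$

By the definition of $w$, it therefore suffices to show that $|C|\le10k$.

We first show that most edges of $C$ are steep. For $\{u,v\}\in C$ we have $|\varphi_A(u)-\varphi_A(v)|\ge1-g_A(u)-g_A(v)$. If this edge is not steep, then $g_A(u)+g_A(v)>0.75$. By (7), both values then exceed $0.23$, and both ends lie in $U$. Now let $v$ be incident with a non-steep edge of $C$. It is incident with more than $0.23\,d(v)$ edges of $C$, and by Claim 2 at most $0.02\,d(v)$ of them are non-steep. So at every vertex at most one tenth of the incident edges of $C$ are non-steep. Summing over the vertices, at least $0.9|C|$ edges of $C$ are steep.

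Suppose that $|C|>10k$. By (8), every steep edge has $w(e)\ge10k/|C|$, and so $w(C)\ge9k$.

On the other hand, every edge of $C$ is a cut edge or has an end in $W$. For $v\in W$, the cut edges at $v$ have $x$-weight at least $d(v)\beta(v)/2$. Using (5) and $w\le x$, we obtain

$$w(C)\le c_x(X)+\sum_{v\in W}d(v)\beta(v)\le c_x(X)+4c_x(X)<5k,$$

a contradiction. □

Call $v\in V'$ *light* if $\beta(v)<1$. In that case $d(v)\beta(v)=1000\ell(v)$, and the number of edges at $v$ with $w(e)=1$ is at most $\ell(v)-\rho<d(v)/1000$.

**Claim 4** *(i) Every cut edge with $x(e)<1$ has an end that is a light vertex of $U$.*

*(ii) If $u\in U$ is light, then every edge at $u$ that is not a cut edge has $w(e)=1$ or has its other end in $U$.*

**Proof:** (i) Such an edge belongs to $E'$, both its ends are light, and it is not steep by Claim 3. If neither end were in $U$, then by (7) the values of $\varphi_A$ at its ends would differ by at least $0.76$, and it would be steep.

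(ii) At least $d(u)/10$ edges of $G'$ at $u$ are cut edges. At most $d(u)/50$ of them go to $U$, and fewer than $d(u)/1000$ have $w(e)=1$. So there is a cut edge $\{u,v\}\in E'$ with $v\notin U$ and $w$-weight less than one. By Claim 3 it is not steep.

Suppose that $\{u,v'\}$ is not a cut edge, has $w$-weight less than one, and has $v'\notin U$. Then it also is a non-steep edge of $G'$, and hence $|\varphi_A(v)-\varphi_A(v')|<1/2$. But $v$ and $v'$ lie outside $U$ and on opposite sides of $X$. By (7), this difference is at least $0.76$, a contradiction. □

**Proof of Lemma 3:** Suppose that some cut edge is not in $K$. It has $x(e)<1$ and no end in $Z$. By Claim 4(i), it has a light end $u\in U-Z$. Let $M$ be the set of all light vertices of $U-Z$ on the same side of $X$ as $u$, and put $\ell(M)=\sum_{v\in M}\ell(v)$.

By Claim 2, each $v\in M$ has at least $0.98\,d(v)$ edges of $G'$ to vertices outside $U$. Since $H$ covers $x$,

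$$c_K(M)\ge c_x(M)\ge\sum_{v\in M}0.98\,d(v)\beta(v)=980\,\ell(M).$$

Let $U_0$ be the set of vertices of $U$ that belong to $Z$ or are not light. All edges at such a vertex are in $K$, and at least $D/10$ of them are cut edges. Thus $|U_0|D/10\le2c_K(X)<2k$, and every vertex has at most $\mu|U_0|\le20\rho$ edges to $U_0$.

Let $a$ be the number of edges of $K\cap E_G(M)$ that are not cut edges. By Claim 4(ii) and the definition of $M$, each of them has $w(e)=1$ or goes to $U_0$. Hence

$$a\le\sum_{v\in M}\big((\ell(v)-\rho)+20\rho\big)\le20\,\ell(M).$$

Moving $M$ across the cut changes the status of exactly the edges in $E_G(M)$. Therefore

$$c_K(X)-c_K(X\triangle M)=c_K(M)-2a\ge940\,\ell(M)>\rho|M|. \qquad\square$$

**Proof of Theorem 1:** (i) We show that any set $H$ covering $x$ satisfies (1). Put $Z=S\cup T$ and $K=H\cup I(Z)$, and let $X$ be a minimum $(S,T)$-cut of $(V,K)$. If $c_K(X)\ge k$, we are done. Otherwise Lemma 3 applies. For $M\subseteq V-Z$, the set $X\triangle M$ is again an $(S,T)$-cut, so (6) is impossible. Hence

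$$c_K(X)=c_G(X)\ge\lambda_G(S,T). \tag{9}$$

(ii) The assumptions give $\mu\le q\le k$ and $n\ge16$. Put $a=\lceil q/\mu\rceil$ and $b=\lceil k/\mu\rceil$, so that $a\le2q/\mu$ and $a\le b\le n/8$. Arrange the vertices in layers of sizes

$$1,\ b,\ a,\ a,\ \ldots,\ a,\ b,\ 1,$$

with $\lfloor(n-2-2b)/a\rfloor\ge n/(2a)$ middle layers of size $a$. Add any remaining vertices to the second layer. Let $s$ and $t$ be the vertices of the first and last layers. Join every two vertices of consecutive layers by $\mu$ parallel edges. All degrees are at least $\mu a\ge\delta$.

Since $\mu b\ge k$ and $\mu a^2\ge q^2/\mu\ge k$, there are at least $k$ edges between any two consecutive layers. Spreading $k$ units evenly over these edges gives a feasible flow, so $\lambda_G(s,t)\ge k$. Every path from $s$ to $t$ has at least $n/(2a)$ edges incident with neither $s$ nor $t$. A $k$-transit certificate thus has at least $kn/(2a)\ge n\mu k/(4q)$ edges. □

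# 3 Algorithm

The proof above computes eigenvectors and calls Lemma 2. In this section we replace both steps by near-linear time procedures, at the price of $O(n\log n)$ additional edges.

We use the following form of the sampling theorem of Benczúr and Karger [2]. For a graph with edge weights $x$, one can compute in $\tilde O(n+m)$ time probabilities $\pi(e)$ with sum $O(n\log n)$ and with this property. Suppose that each edge is kept independently with some probability $\pi'(e)\ge\pi(e)$, and receives weight $x(e)/\pi'(e)$ if kept. Then, with high probability, every cut retains at least half of its weight.

**Procedure TRANSIT**

**Input:** a graph $G=(V,E)$ with multiplicity at most $\mu$ and minimum degree at least $\delta$, and an integer $k\ge1$.

**Output:** a set $H\subseteq E$.

```
1  begin
2    D := max{δ, sqrt(1000μk)};  ρ := μk/D;  G' := G;
3    while G' has a vertex of degree less than D do
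4      delete that vertex from G';                               (a)
5    Compute numbers τ(e), e ∈ E', that satisfy (2)
     and have sum O(nμ/D);                                       (b)
6    Compute w, ℓ, β and x as in Section 2;                      (c)
7    H := {e ∈ E | x(e) > 1/2};  E0 := E − H;
8    Compute π for the graph (V, E0) with weights x;             (d)
9    For each e ∈ E0, add e to H independently
     with probability max{π(e), 2x(e)};                          (e)
10 end. {TRANSIT}
```

**Lemma 4** *TRANSIT runs in $\tilde O(n+m)$ time. With high probability, its output covers $x$, is a $k$-transit certificate, and has $O(n\log n+n\mu k/q)$ edges.*

**Proof:** Operations (a), (c) and (e) take linear time, and (d) takes $\tilde O(n+m)$ time. For (b) we may assume $E'\ne\emptyset$, and we adapt the resistance computation of [15].

Let $B$ be the edge-vertex incidence matrix of an orientation of $G'$, with rows $b_e^T$. Let $L=B^TB$, and let $L^+$ be its pseudoinverse. The kernel of $L$ consists of the functions that are constant on each component, and $P$ fixes these functions. So $P^Tb_e$ is orthogonal to the kernel. Since $\mathcal E(p)=p^TLp$, the least number that satisfies (2) for $e$ is

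$$\tau^*(e)=b_e^TPL^+P^Tb_e=\|BL^+P^Tb_e\|^2.$$

By Claim 1, $\tau^*(E')\le n\mu/D$.

Let $Q$ be a scaled random sign matrix with $O(\log(n+m))$ rows, and put $Y=QBL^+P^T$. By the Johnson–Lindenstrauss lemma, with high probability

$$\tau^*(e)/2\le\|Yb_e\|^2\le3\tau^*(e)/2\qquad\text{for all } e\in E'.$$

Each row of $Y$ requires two sparse matrix-vector products and one linear system in $L$. Such a system is solved to inverse polynomial accuracy in $\tilde O(n+m)$ time [16]. We thus obtain $\tilde Y$ with $\|(\tilde Y-Y)b_e\|\le1/m$ for all $e$. Put $\tau(e)=2(\|\tilde Yb_e\|+1/m)^2$. Then

$$\tau^*(e)\le\tau(e)\le6\tau^*(e)+16/m^2.$$

So (2) holds, and $\tau(E')=O(n\mu/D)$ because $D\le m$.

In the sampling theorem, every edge kept in (e) receives weight at most $1/2$. Hence, with high probability, the number of kept edges in each cut is at least the $x$-weight of the edges of $E_0$ in that cut. All other edges are in $H$, so $H$ covers $x$. By the proof of Theorem 1(i), it is a $k$-transit certificate. Its expected size is at most $2x(E)+O(n\log n)$, and the size bound follows from (4) and the Chernoff bound. □

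As in [13], let $DAG_{s,t}$ denote the directed acyclic graph that represents all minimum $(s,t)$-cuts. It is obtained in linear time from a maximum $(s,t)$-flow [14].

**Theorem 2** *A simple graph $G$ with minimum degree $\delta\ge1$ can be preprocessed in $\tilde O(m)$ time into a structure of $O(m)$ words for which the following holds with high probability. For every pair $s,t$, with $\lambda=\lambda_G(s,t)$, a set of $\lambda$ edge-disjoint $(s,t)$-paths and $DAG_{s,t}$ are obtained by maximum flow computations on subgraphs with*

$$O\big(n\log n+n\min\{\sqrt\lambda,\ \lambda/\delta\}\big)$$

*edges in total, plus time linear in this number.*

**Proof:** Put $h(k)=\min\{\sqrt k,k/\delta\}$. This function is increasing and satisfies $2h(k)\le h(4k)\le4h(k)$. Let $k_0$ be the least positive integer with $h(k_0)\ge\log_2n$, so that $h(k_0)=O(\log n)$. Put $k_j=4^jk_0$.

Run TRANSIT for $k_0,k_1,\ldots$, up to the first $k_j\ge n$. Give each edge the index of the first run that outputs it. Store the adjacency lists and one list of the indexed edges, sorted by index. The prefix $H_j$ consisting of the edges of index at most $j$ covers the weights of run $j$, since it contains the output of that run. It has $O(nh(k_j))$ edges, because the sizes are bounded by a geometric series.

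Given $s$ and $t$, compute a maximum $(s,t)$-flow in $K_j=H_j\cup I(\{s,t\})$ for $j=0,1,\ldots$, until its value is less than $k_j$. By (1), this happens at the first $j$ with $k_j>\lambda$, and the value is then $\lambda$. Such a $j$ exists because $\lambda<n$. Either $j=0$ or $k_j\le4\lambda$. Since $|I(\{s,t\})|\le2n$, the total size is as stated. An integral flow is decomposed into paths in linear time.

By (9), every minimum $(s,t)$-cut of the last graph $(V,K_j)$ is a minimum $(s,t)$-cut of $G$. The converse holds because $K_j\subseteq E$ and the two flow values agree. Hence the two graphs have the same family of minimum $(s,t)$-cuts. □

With the flow algorithm of [3], a query with $\lambda\ge1$ takes $(n\sqrt\lambda)^{1+o(1)}$ time, and every query in a regular graph takes $n^{1+o(1)}$ time. The near-linear algorithm announced in [18] would replace the $o(1)$ terms by logarithmic factors. For $\delta\le\lambda\le n/16$, the graph of Theorem 1(ii) shows that the answer itself may have $\Omega(n\min\{\sqrt\lambda,\lambda/\delta\})$ edges.

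The margin $\rho|M|$ in (6) lets a certificate survive many changes of the graph. Minimum cut values of a simple graph can be maintained deterministically in $n^{3/2+o(1)}$ time per update [10]. The next theorem, which is randomized and amortized, also gives the flows.

**Theorem 3** *Let a simple graph on $n$ vertices undergo edge insertions and deletions, having at most $m$ edges at any time. After $\tilde O(n+m)$ preprocessing, updates can be handled in $\tilde O(1+m/n)$ amortized time so that a maximum flow between any queried pair is obtained by one maximum flow computation on a subgraph with $O(n^{3/2})$ edges. This subgraph is formed in $\tilde O(n^{3/2})$ time. Each answer is correct with high probability, even if the updates depend on earlier answers.*

**Proof:** At the start and after every $n$ updates, run TRANSIT with $k=2n$, $\mu=1$ and $\delta=0$, using fresh random bits. Let $G_0$ be the graph of the latest run and $H$ its output. Then $\rho=\Theta(\sqrt n)$ and, with high probability, $H$ covers $x$ and $|H|=O(n^{3/2})$. The rest of the argument uses only this event, and it holds for every sequence of at most $n$ updates.

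Let $G$ be the current graph, and let $F$ be the set of edges in exactly one of $G_0$ and $G$. Thus $|F|\le n$. For a query $s,t$, let $Z$ consist of $s$, $t$ and the vertices incident with more than $\rho$ edges of $F$. Then $|Z|=O(\sqrt n)$. Form $K=H\cup I(Z)$ in $G_0$. Obtain $K'$ from $K$ by removing the deleted edges and adding the inserted ones. Then $|K'|=O(n^{3/2})$, and $K$ and $K'$ differ only in edges of $F$.

Let $X$ be a minimum $(s,t)$-cut of $(V,K')$. Its size is less than $n$, so $c_K(X)<2n$, and Lemma 3 applies in $G_0$. Suppose that a set $M$ satisfies (6). At most $\rho|M|$ edges of $F$ have an end in $M$. Hence $c_{K'}(X\triangle M)<c_{K'}(X)$, contrary to the choice of $X$.

Therefore $E_{G_0}(X)\subseteq K$, which implies $E_G(X)\subseteq K'$. Thus $\lambda_{K'}(s,t)=c_G(X)\ge\lambda_G(s,t)$, and a maximum flow in $(V,K')$ is a maximum flow in $G$. □

Finally, the weights $x$ alone give a statement about cuts.

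**Remark 1** Let $c_G(X)<k$, and suppose that no vertex has more than $9/10$ of its edges in $E_G(X)$. Apply Claims 2–4 with $H=E$. A light vertex $u\in U$ would have at most $d(u)/1000+d(u)/50$ edges outside the cut, so there is no such vertex. By Claim 4(i), every edge of $E_G(X)$ has $x(e)=1$. Hence all such cuts lie in one set of $O(n\mu k/q)$ edges. Contracting the other edges gives, for simple graphs, a friendly cut sparsifier with $O(n\sqrt k)$ edges, without the logarithmic factors of [1]. □

The restriction to undirected graphs of small multiplicity is necessary. For $\mu=k$, Theorem 1(ii) shows that the order $kn$ of Lemma 1 cannot be improved. For digraphs, take four layers of $n/4$ vertices, joined in turn by a perfect matching, a complete bipartite graph and a perfect matching, with all arcs directed forward. Each of the $n^2/16$ middle arcs lies in the interior of the only path between some pair, so all of them are needed even for $k=1$.

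## References

[1] A. Abboud, R. Krauthgamer and O. Trabelsi, *Friendly cut sparsifiers and faster Gomory-Hu trees*, Proc. 33rd SODA, 2022.

[2] A. A. Benczúr and D. R. Karger, *Randomized approximation schemes for cuts and flows in capacitated graphs*, SIAM J. Comput., 44, 2015, 290–319.

[3] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, *A deterministic almost-linear time algorithm for minimum-cost flow*, Proc. 64th FOCS, 2023.

[4] M. Conforti, R. Hassin and R. Ravi, *Reconstructing edge-disjoint flow paths*, Oper. Res. Lett., 31, 2003, 273–276.

[5] Z. Galil and X. Yu, *Short length versions of Menger's theorem*, Proc. 27th STOC, 1995.

[6] M. Ghaffari, K. Nowicki and M. Thorup, *Faster algorithms for edge connectivity via random 2-out contractions*, Proc. 31st SODA, 2020.

[7] R. E. Gomory and T. C. Hu, *Multi-terminal network flows*, J. SIAM, 9, 1961, 551–570.

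[8] P. Jacquet and L. Viennot, *Remote-spanners: what to know beyond neighbors*, Proc. 23rd IPDPS, 2009.

[9] K. Kawarabayashi and M. Thorup, *Deterministic edge connectivity in near-linear time*, J. ACM, 66, 2019, Article 4.

[10] Y. Kenneth-Mordoch and R. Krauthgamer, *Faster all-pairs minimum cut: bypassing exact max-flow*, Preprint, 2025.

[11] L. C. Lau and H. Zhou, *A spectral approach to network design*, SIAM J. Comput., 51, 2022, 1018–1064.

[12] H. Nagamochi and T. Ibaraki, *A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph*, Algorithmica, 7, 1992, 583–596.

[13] H. Nagamochi, T. Ishii and T. Ibaraki, *A simple and constructive proof of a minimum cut algorithm*, Technical report, Information Processing Society of Japan, AL-54-5, 1996.

[14] J. C. Picard and M. Queyranne, *On the structure of all minimum cuts in a network and applications*, Math. Prog. Study, 13, 1980, 8–16.

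[15] D. A. Spielman and N. Srivastava, *Graph sparsification by effective resistances*, SIAM J. Comput., 40, 2011, 1913–1926.

[16] D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl., 35, 2014, 835–885.

[17] C. Xu, *Reconstructing edge-disjoint paths faster*, Oper. Res. Lett., 44, 2016, 174–176.

[18] *Maximum flow and minimum-cost flow in near-linear time*, Preprint, arXiv:2612.21496, 2026.
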